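\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{fullpage}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\one}{{\boldsymbol{1}}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\sA}{\mathfrak{A}}
\newcommand{\sF}{\mathfrak{F}}
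\newcommand{\Dir}{\mathsf{W}(\mathfrak{A})}
\newcommand{\Lp}[1][p]{\mathsf{L}^{#1}}
\newcommand{\Lpb}[1][p]{\overline{\mathsf{L}}^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}

\title{Sharp bounds for set-valued conditional gauges\\ of random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Quantiles, expectiles and many risk measures are gauges, that is,
  law-determined, constant preserving, monotone, positively homogeneous
  and translation equivariant functionals. Fissler and Molchanov defined
  the conditional set-valued gauge of a $p$-integrable random closed
  convex set in Euclidean space by an upper bound on its support
  function. Under their measurability assumption on the gauge, we
  construct this set in any separable Banach space, compute it from the
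  conditional distribution, and bound its support function from below. In
  finite dimension $d$, the lower bound is the $d$-fold inf-convolution of
  the gauge. It holds if the set is nonempty and the direction is off the
  relative boundary of its barrier cone, and it is optimal for every
  gauge that is proper (never equal to $-\infty$). In infinite dimension,
  the bound is the supremum of all proper subadditive gauges that are
  continuous from below and lie below the given one. It holds in all
  directions and is attained for every gauge. If $p<\infty$ and the gauge
  is upper semicontinuous, a generic random vector attains it in all
  directions at once. We also characterise the gauges whose set-valued
  version is never empty (among finite gauges if $d<\infty$) and, for
  $d\geq2$, those for which the upper bound is always an equality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

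A common way to carry a univariate statistic over to several dimensions
is to apply it to all projections and to intersect the resulting
half-spaces. Quantiles lead in this way to the depth-trimmed regions of
\citet{tuk75} and, if the directions are confined to a cone, to the cone
quantiles of \citet{hk18}. M-quantiles lead to the regions of
\citet{dp19}, and sublinear expectations to the convex bodies of
\citet{mt21}. For a random convex set, the role of the projections is
played by the values of its support function, see \citet{mm21}.

\citet{fm25} gave this construction a general conditional form. Let $\g$
be a gauge, that is, a law-determined, constant preserving, monotone,
positively homogeneous and translation equivariant functional, and assume
that it depends measurably on the distribution. Let $\bX$ be a
$p$-integrable random closed convex set in $\R^d$ with support function
$h(\bX,\cdot)$, and let $\sA$ be a sub-$\sigma$-algebra. Their
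Theorem~4.1 states that there is a largest $\sA$-measurable random closed
convex set $\bY=\G(\bX|\sA)$ such that
\begin{equation}
  \label{eq:upper}
  h(\bY,W)\leq \g\big(h(\bX,W)|\sA\big)\quad\text{a.s.}
\end{equation}
for all bounded $\sA$-measurable directions $W$.

This theorem controls $\bY$ from the outside only. The inequality can be
strict, and $\bY$ can be empty. Equality is known for lower
semicontinuous sublinear gauges without conditioning, see \citet{mm21}
and \citet{mt21}; for random vectors, it is the strong projection
property of \citet{dyc04}. In separable Banach spaces, equality for the
conditional expectation and for the essential supremum is discussed by
\citet{lm19}. For quantiles of a random vector, nonemptiness is the
subject of the centre point theorem of \citet{rad46}. We are not aware of
an inner estimate for a general gauge.

We strengthen the theorem of Fissler and Molchanov in three ways, keeping
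their assumptions on $\g$ and $\bX$ and replacing $\R^d$ with a separable
Banach space of dimension $d\leq\infty$. First, we show that
$\G(\bX|\sA)$ exists in this setting, that it is the unconditional
set-valued gauge of the conditional distribution of $\bX$, and that
countably many random directions determine it.

Second, we complete \eqref{eq:upper} to
\begin{equation}
  \label{eq:two-sided}
  \g_d\big(h(\bX,W)|\sA\big)\leq h\big(\G(\bX|\sA),W\big)
  \leq \g\big(h(\bX,W)|\sA\big),
\end{equation}
where $\g_d$ depends on the space only through its dimension. This is the
main result. For $d<\infty$, the functional $\g_d$ is the $d$-fold
inf-convolution of $\g$. The bound then holds if $\G(\bX|\sA)$ is
nonempty and $W$ is off the relative boundary of its barrier cone. Neither
restriction can be dropped in general, and $\g_d$ cannot be increased at
any distribution if $\g$ is proper, that is, never equal to $-\infty$.
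For $d=\infty$, call a gauge regular if it is proper, subadditive and
continuous from below. Then $\g_\infty$ is the supremum of the regular
gauges below $\g$. The bound holds without further restrictions and is
attained at every distribution. For $p<\infty$ and upper semicontinuous
$\g$ this worst case is even typical: for a residual set of random
vectors, the depth-trimmed region generated by $\g$ has the support
function prescribed by $\g_\infty$.

Third, we decide when the set-valued gauge is always nonempty and when
\eqref{eq:upper} is always an equality. For $d=\infty$, nonemptiness holds
exactly if $\g$ dominates the expectation (for $p\geq1$) or some
right-average quantile (for $p=0$). For $d<\infty$ and finite $\g$, it is
equivalent to an inequality for $d+1$ random variables. For $d\geq2$,
equality holds exactly for regular gauges. Among proper gauges, these are
then also the only ones for which $\G$ commutes with the addition of
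$\sA$-measurable convex sets. This corrects property (G5) in Theorem~4.5
of \citet{fm25}.

The scalar functionals in \eqref{eq:two-sided} come from the theory of
risk sharing. Inf-convolutions of quantiles were computed by
\citet{elw18}, and \citet{wan16} studied the effect of splitting a risk
into arbitrarily many parts, which leads to the subadditive hull of a
risk measure. Our finite-dimensional arguments use the theorems of
Carath\'eodory and Helly in the manner familiar from centre point
theorems. In infinite dimension we use biorthogonal systems to encode
approximate splittings of a random variable in a single random set.

The envelopes $\g_d$ are introduced in Section~\ref{sec:gauges}.
Section~\ref{sec:sets} fixes the notation for random sets and proves the
unconditional estimates. The conditional construction, the bound
\eqref{eq:two-sided}, its optimality and its consequences occupy
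Section~\ref{sec:main}. Particular gauges are treated in
Section~\ref{sec:special}, and generic random vectors in
Section~\ref{sec:generic}.

\section{Gauge functions and their envelopes}
\label{sec:gauges}

\subsection{Gauge functions}

Throughout, $(\Omega,\sF,\P)$ is a complete atomless probability space, so
that it carries a random element with any given distribution on a
standard Borel space. Fix $p\in\{0\}\cup[1,\infty]$ and write $\Lp$ for the
space of $p$-integrable random variables. We put
$\|\zeta\|_0=\E\min(|\zeta|,1)$, and the topology of $\Lp$ is always the
one given by $\|\cdot\|_p$. Note that $\sum_n|\zeta_n|\in\Lp$ whenever
$\sum_n\|\zeta_n\|_p<\infty$. Let $\Lpb$ be the family of random variables
with values in $(-\infty,\infty]$ whose negative part belongs to $\Lp$.

\begin{definition}
  A \emph{gauge} is a map $\g:\Lpb\to[-\infty,\infty]$ which depends only
  on the distribution of its argument, is monotone, and satisfies
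  $\g(0)=0$ and $\g(a\zeta+c)=a\g(\zeta)+c$ for all $a>0$ and $c\in\R$. It
  is called
  \begin{enumerate}[(i)]
  \item \emph{proper} if it does not take the value $-\infty$;
  \item \emph{finite} if it is real-valued on $\Lp$;
  \item \emph{continuous from below} if $\zeta_n\uparrow\zeta$ a.s.\ in
    $\Lpb$ implies $\g(\zeta_n)\uparrow\g(\zeta)$;
  \item \emph{regular} if it is proper, subadditive and continuous from
    below.
  \end{enumerate}
\end{definition}

Monotonicity yields $\g(\infty)=\infty$. For a law-determined functional
$\phi$ on $\Lpb$ and a sub-$\sigma$-algebra $\sA\subseteq\sF$, let
$\phi(\zeta|\sA)$ be the value of $\phi$ at the regular conditional
distribution of $\zeta$ given $\sA$. As in \citet{fm25}, we assume that
the given gauge $\g$, viewed as a function of the distribution $\nu$, is
measurable for the $\sigma$-algebra generated by the maps
$\nu\mapsto\nu(B)$ with Borel $B$. The usual gauges have this property,
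see \citet{fh22}. It is not required of the auxiliary functionals below.

The lower and upper quantiles and the right-average quantile of level
$\alpha\in(0,1)$ are
\begin{gather*}
  \q^-_\alpha(\zeta)=\inf\{t:\P\{\zeta\leq t\}\geq\alpha\},\qquad
  \q^+_\alpha(\zeta)=\inf\{t:\P\{\zeta\leq t\}>\alpha\},\\
  \e_\alpha(\zeta)=\frac{1}{1-\alpha}\int_\alpha^1\q^-_t(\zeta)\,dt.
\end{gather*}
Lower quantiles are continuous from below. Hence so is $\e_\alpha$, which
is well known to be subadditive and is therefore regular on $\Lpb[0]$. The
expectation is regular if $p\geq1$.

\subsection{Regular gauges}

\begin{lemma}
  \label{lem:fatou}
  Let $\phi:\Lpb\to[-\infty,\infty]$ be monotone and continuous from
  below. If $\zeta,\zeta_n\in\Lpb$ satisfy $\zeta\leq\liminf\zeta_n$ and
  $\zeta_n\geq\theta$ a.s.\ for some $\theta\in\Lp$, then
  $\phi(\zeta)\leq\liminf\phi(\zeta_n)$. In particular, $\phi$ is lower
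  semicontinuous on $\Lp$.
\end{lemma}
\begin{proof}
  The variables $\zeta\wedge\inf_{k\geq n}\zeta_k$ belong to $\Lpb$, are
  at most $\zeta_n$, and increase to $\zeta$. For the last claim, note
  that every sequence converging in $\Lp$ has a subsequence which
  converges a.s.\ and is dominated by an element of $\Lp$.
\end{proof}

The next lemma identifies the smallest regular gauges. Its first part is a
standard fact about law-determined coherent risk measures, see
\citet[Section~4.5]{fs04}.

\begin{lemma}
  \label{lem:minimal}
  Let $\e$ be a regular gauge. If $p\geq1$, then $\e\geq\E$. If $p=0$,
  then $\e\geq\e_\alpha$ for some $\alpha\in(0,1)$.
\end{lemma}
\begin{proof}
  Let $p\geq1$ and $\zeta\in\Lp$. The average $\bar\zeta_n$ of $n$
  independent copies of $\zeta$ satisfies $\e(\bar\zeta_n)\leq\e(\zeta)$.
  It converges to $\E\zeta$ in $\Lp$ if $p<\infty$, and a.s.\ and
  boundedly if $p=\infty$. Lemma~\ref{lem:fatou} gives
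  $\E\zeta\leq\e(\zeta)$, and truncation from above extends this to
  $\Lpb$.

  Let $p=0$, and suppose that $\e(\zeta)<\e_\alpha(\zeta)$ for some
  $\zeta$. Truncating at a high level, we may assume that $\zeta$ is
  bounded above. Both values are then finite, and after an increasing
  affine transformation $\e(\zeta)=-1$ and $\e_\alpha(\zeta)=0$. Take
  independent variables $U,U_1,U_2,\dots$, uniform on $(0,1)$. Put $V_i=U$
  if $U\leq\alpha$ and $V_i=\alpha+(1-\alpha)U_i$ otherwise. Each $V_i$ is
  uniform, so that $\zeta_i=\q^-_{V_i}(\zeta)$ is a copy of $\zeta$. Given
  $\{U>\alpha\}$, the $\zeta_i$ are independent, identically distributed,
  bounded and centred. Thus a suitable average $\rho$ of them satisfies
  $\|\rho\|_0\leq2\alpha$ and $\e(\rho)\leq-1$. By lower semicontinuity at
  zero, this is impossible for small $\alpha$.
\end{proof}

\subsection{Lower envelopes}

\begin{definition}
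  For an integer $n\geq1$ and $\zeta\in\Lpb$, let
  \begin{equation}
    \label{eq:gn}
    \g_n(\zeta)=\inf\big\{\g(\zeta_1)+\cdots+\g(\zeta_n)\big\},
  \end{equation}
  where the infimum is taken over all $\zeta_1,\dots,\zeta_n\in\Lpb$ with
  $\g(\zeta_i)<\infty$ whose sum is stochastically at least as large as
  $\zeta$. Let $\g_\infty$ be the pointwise supremum of all regular gauges
  $\e\leq\g$. Here $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.
\end{definition}

These functionals are law-determined and monotone, and
$\g=\g_1\geq\g_2\geq\cdots\geq\g_\infty$. All properties of a regular
gauge are preserved under suprema, so $\g_\infty$ is either regular or
identically $-\infty$. The following lemma recovers $\g_\infty$ from
approximate splittings. The step for $p=\infty$ is a case of the automatic
Fatou property of \citet{jst06} and \citet{svi10}; we include a direct
argument.

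\begin{lemma}
  \label{lem:split}
  Let $\zeta\in\Lp$, let $t>\g_\infty(\zeta)$ be real, and let $\eps>0$.
  Then $\zeta=\rho+\zeta_1+\cdots+\zeta_n$ for some $n\geq1$ and
  $\rho,\zeta_1,\dots,\zeta_n\in\Lp$ such that $\|\rho\|_p<\eps$, all
  $\g(\zeta_i)<\infty$, and $\sum_i\g(\zeta_i)<t$.
\end{lemma}
\begin{proof}
  Let $C$ be the closure in $\Lp\times\R$ of the convex cone of all finite
  sums $(\sum\zeta_i,\sum t_i)$ with $\zeta_i\in\Lp$ and real
  $t_i\geq\g(\zeta_i)$. It is the epigraph of a lower semicontinuous
  positively homogeneous function $\gamma\leq\g$ on $\Lp$. It suffices to
  show that $\gamma\leq\g_\infty$ on $\Lp$.

  If $\gamma(\eta)=-\infty$ for some $\eta$, then $(\eta/k,-1)\in C$ for
  all $k$, whence $(0,-1)\in C$. Then $\gamma=-\infty$ wherever
  $\gamma<\infty$, in particular on the dense set $\Lp[\infty]$. So
  $\gamma\equiv-\infty$, and we are done. Assume from now on that
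  $\gamma>-\infty$. Then $\gamma$ is subadditive and $\gamma(0)=0$. Since
  $C$ contains $(c,c)$ for $c\in\R$ and $(\theta,0)$ for nonpositive
  $\theta\in\Lp$, the function $\gamma$ is translation equivariant and
  monotone.

  To see that $\gamma$ is law-determined, let $\eta'$ be a copy of $\eta$,
  and take $\delta>0$ and $\zeta_1,\dots,\zeta_n\in\Lp$. On each event
  $\{k\delta\leq\eta'<(k+1)\delta\}$ of positive probability, construct a
  random vector distributed as $(\eta,\zeta_1,\dots,\zeta_n)$ given
  $\{k\delta\leq\eta<(k+1)\delta\}$. Together these form a copy
  $(\tilde\eta,\tilde\zeta_1,\dots,\tilde\zeta_n)$ of
  $(\eta,\zeta_1,\dots,\zeta_n)$ with $|\tilde\eta-\eta'|\leq\delta$. Thus
  $\|\eta'-\sum\tilde\zeta_i\|_p\leq\|\eta-\sum\zeta_i\|_p+\delta$, and
  $(\eta,s)\in C$ implies $(\eta',s)\in C$.

  Next, let $\eta_n\uparrow\eta$ a.s., with $\eta_n,\eta\in\Lp$. We claim
  that $\gamma(\eta_n)\uparrow\gamma(\eta)$. For $p<\infty$ this follows
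  from lower semicontinuity. For $p=\infty$, fix $\delta>0$, a simple
  variable $\theta$ with $\eta-2\delta\leq\theta\leq\eta-\delta$, and an
  integer $m$, and put $c=\|\theta-\eta_1\|_\infty$. The probability of
  $\{\eta_n<\theta\}$ tends to zero. For large $n$ we can therefore split
  each level set of $\theta$ into $m$ equally likely parts so that the
  first parts cover $\{\eta_n<\theta\}$. Let $B_j$ be the union of the
  $j$th parts. The variables $\theta-c\one_{B_j}$ are identically
  distributed, their average is $\theta-c/m$, and the first one is at most
  $\eta_n$. Hence
  \[
    \gamma(\eta)-2\delta-c/m\leq\gamma(\theta-c/m)
    \leq\gamma(\theta-c\one_{B_1})\leq\gamma(\eta_n).
  \]
  Letting $n\to\infty$, then $m\to\infty$, and then $\delta\to0$ proves the
  claim.

  Finally, $\bar\gamma(\eta)=\sup_k\gamma(\eta\wedge k)$ extends $\gamma$
  to a proper gauge on $\Lpb$ with $\bar\gamma\leq\g$. Interchanging
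  suprema shows that it is continuous from below. It is subadditive,
  because $\eta\wedge k+\eta'\wedge k\uparrow\eta+\eta'$. Thus
  $\bar\gamma$ is regular, and $\bar\gamma\leq\g_\infty$.
\end{proof}

\begin{remark}
  If $\g$ is finite, then $\g_n\downarrow\g_\infty$ on $\Lp$. Indeed, if
  there were $\rho_k$ with $\|k\rho_k\|_p\leq2^{-k}$ and
  $\g(\rho_k)\geq\eps>0$, then $\g(\sum_kk|\rho_k|)=\infty$. Hence
  $\limsup_{\rho\to0}\g(\rho)\leq0$, and the remainder in
  Lemma~\ref{lem:split} can be used as one more summand in \eqref{eq:gn}.
\end{remark}

\section{Random closed convex sets and their Wulff shapes}
\label{sec:sets}

Let $\V$ be a separable real Banach space of dimension
$d\in\{1,2,\dots,\infty\}$. The closed unit ball $B^*$ of its dual $\V^*$
carries the weak$^*$ topology, in which it is compact and metrisable. For
$F\subseteq\V$, $w\in\V^*$ and $t\in[-\infty,\infty]$, write
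\[
  h(F,w)=\sup_{x\in F}\ip{x}{w},\qquad
  H_w(t)=\{x\in\V:\ip{x}{w}\leq t\},
\]
so that $h(\emptyset,w)=-\infty$. The \emph{barrier cone} of $F$ is
$\bB_F=\{w:h(F,w)<\infty\}$. The sum $F+F'$ always denotes the closure of
the Minkowski sum.

Equip the closed subsets of $\V$ with the $\sigma$-algebra generated by
the families $\{F:F\cap O\neq\emptyset\}$ for open $O$. This is a standard
Borel space, and there are Borel maps $s_n$ into $\V$ such that
$\{s_n(F)\}$ is a dense subset of each nonempty $F$, see
\citet[Theorems~12.6 and~12.13]{kec95}. Using these maps, one sees that
the convex sets form a Borel subset, that $F+F'$ is a Borel function of
$(F,F')$, and that $h(F,w)=\sup_n\ip{s_n(F)}{w}$ is jointly Borel in
nonempty $F$ and $w\in B^*$. A \emph{random closed convex set} is a random
element of this subset.

We use the measurable projection and selection theorems in the following
form, see \citet[Theorems~III.22 and~III.23]{cv77}. If $\mathfrak{G}$ is a
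complete $\sigma$-algebra on $\Omega$, $S$ is Polish and
$\Gamma\in\mathfrak{G}\otimes\mathcal{B}(S)$, then the projection of
$\Gamma$ onto $\Omega$ belongs to $\mathfrak{G}$, and on this projection
$\Gamma$ admits a $\mathfrak{G}$-measurable selection. In particular, a
closed-valued map whose graph is in $\mathfrak{G}\otimes\mathcal{B}(\V)$
is a $\mathfrak{G}$-measurable random closed set. This applies to
countable intersections of random half-spaces.

A random closed convex set $\bX$ is \emph{$p$-integrable} if it has a
selection $\xi\in\Lp(\V)$, equivalently, if its distance to the origin is
in $\Lp$. It is \emph{$p$-integrably bounded} if it is nonempty and
$\sup_{x\in\bX}\|x\|\in\Lp$. For $p$-integrable $\bX$ we have
$h(\bX,w)\geq-\|w\|\|\xi\|$, so $h(\bX,w)\in\Lpb$. The unconditional
set-valued gauge is the Wulff shape
\[
  \G(\bX)=\bigcap_{w\in\V^*}H_w\big(\g(h(\bX,w))\big).
\]
It increases with $\bX$ and with $\g$, and
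$h(\G(\bX),w)\leq\g(h(\bX,w))$. It depends only on the distribution $\mu$
of $\bX$ and is also denoted by $\G(\mu)$.

\begin{lemma}
  \label{lem:ray}
  Let $\g$ be proper. If $\bX\supseteq\{sa:s\leq\theta\}$ a.s.\ for some
  $a\in\V$ and nonpositive $\theta\in\Lp$, then $\g(\theta)a\in\G(\bX)$.
\end{lemma}
\begin{proof}
  If $\ip{a}{w}<0$, then $h(\bX,w)=\infty$. Otherwise
  $h(\bX,w)\geq\theta\ip{a}{w}$, and so
  $\g(h(\bX,w))\geq\g(\theta)\ip{a}{w}$.
\end{proof}

In Euclidean space, results of the following type are due to \citet{mm21}
and \citet{mt21}.

\begin{proposition}
  \label{prop:regular}
  If $\g$ is regular and $\bX$ is $p$-integrable, then
  $h(\G(\bX),w)=\g(h(\bX,w))$ for all $w\in\V^*$. In particular,
  $\G(\bX)\neq\emptyset$.
\end{proposition}
\begin{proof}
  The function $f(w)=\g(h(\bX,w))$ is sublinear, omits $-\infty$, and
  vanishes at zero. If $w_n\to w$ in the weak$^*$ topology and
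  $\|w_n\|\leq r$, then $h(\bX,w)\leq\liminf h(\bX,w_n)$ and
  $h(\bX,w_n)\geq-r\|\xi\|$ for a selection $\xi\in\Lp(\V)$.
  Lemma~\ref{lem:fatou} gives $f(w)\leq\liminf f(w_n)$. So the sublevel
  sets of $f$ are convex and meet each ball $rB^*$ in a weak$^*$ closed
  set. By the Krein--\v{S}mulian theorem, $f$ is weak$^*$ lower
  semicontinuous. It is therefore the supremum of its linear minorants
  from $\V$, and these form the set $\G(\bX)$.
\end{proof}

\begin{proposition}
  \label{prop:finite}
  Let $d<\infty$, let $\bX$ be $p$-integrable, and assume that $K=\G(\bX)$
  is nonempty. Then
  \begin{equation}
    \label{eq:finite}
    \g_d(h(\bX,w))\leq h(K,w)
  \end{equation}
  for all $w$ outside the relative boundary of $\bB_K$. If $\g_d$ is
  continuous from below, then \eqref{eq:finite} holds for all $w$.
\end{proposition}
\begin{proof}
  Put $f(w)=\g(h(\bX,w))$ and
  \[
    \hat f(w)=\inf\Big\{\sum_{i=1}^nf(w_i):n\geq1,\ \sum_{i=1}^nw_i=w\Big\}.
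  \]
  Then $\hat f$ is sublinear, $h(K,\cdot)\leq\hat f\leq f$, and $\hat f$
  has the same linear minorants as $f$. So $h(K,\cdot)$ is the closure of
  the proper convex function $\hat f$. The two functions agree off the
  relative boundary of their domains, and this boundary is the same for
  both, see \citet[Theorem~7.4, Corollaries~7.4.1 and~13.2.1]{roc70}.

  Consider a decomposition $w=\sum_{i=1}^nw_i$ with $n>d$ and all $f(w_i)$
  finite. Take a nonzero $(\lambda_1,\dots,\lambda_n)$ with
  $\sum\lambda_iw_i=0$, and a point $x\in K$. Then
  \[
    \sum\lambda_if(w_i)=\sum\lambda_i\big(f(w_i)-\ip{x}{w_i}\big),
  \]
  and the brackets on the right are nonnegative. We can therefore choose
  the sign and the scale of the $\lambda_i$ so that this sum is
  nonnegative and $\max_i\lambda_i=1$. Replacing each $w_i$ by
  $(1-\lambda_i)w_i$ preserves $\sum w_i$, does not increase
  $\sum f(w_i)$, and removes one vector. Hence $n=d$ suffices in the
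  definition of $\hat f$, with zero vectors allowed. As
  $\sum_{i=1}^dh(\bX,w_i)\geq h(\bX,w)$, we obtain
  $\hat f(w)\geq\g_d(h(\bX,w))$. This proves the first claim.

  For the second claim we may assume that $w\in\bB_K$. Take $v$ in the
  relative interior of $\bB_K$. The points $w_n=(1-1/n)w+v/n$ lie in the
  relative interior as well, and $\limsup h(K,w_n)\leq h(K,w)$ by
  convexity. Lemma~\ref{lem:fatou} yields
  $\g_d(h(\bX,w))\leq\liminf\g_d(h(\bX,w_n))\leq h(K,w)$.
\end{proof}

\section{Conditional set-valued gauges}
\label{sec:main}

\subsection{A pointwise formula}

Let $\Dir$ be the family of norm-bounded maps $W:\Omega\to\V^*$ such that
$\ip{x}{W}$ is $\sA$-measurable for all $x\in\V$. For a $p$-integrable
$\bX$, let $\mu_\omega$ be a regular conditional distribution of $\bX$
given $\sA$. After a change on a null set, each $\mu_\omega$ is the
distribution of a $p$-integrable random closed convex set. Write
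$\nu_{\omega,w}$ for the image of $\mu_\omega$ under $h(\cdot,w)$. By the
disintegration theorem \citep[Theorem~8.5]{kal21}, for each $W\in\Dir$,
\begin{equation}
  \label{eq:disint}
  \omega\mapsto\nu_{\omega,W(\omega)}\ \text{ is a conditional
    distribution of } h(\bX,W) \text{ given } \sA.
\end{equation}
The representation below extends the description of a random convex set by
countably many random half-spaces in \citet[Theorem~3.4]{lm19}.

\begin{theorem}
  \label{thr:pointwise}
  Let $\bX$ be a $p$-integrable random closed convex set in $\V$. There
  are an $\sA$-measurable random closed convex set $\G(\bX|\sA)$ and
  $W_1,W_2,\ldots\in\Dir$ such that, almost surely,
  \begin{equation}
    \label{eq:pointwise}
    \G(\bX|\sA)(\omega)=\G(\mu_\omega)
    =\bigcap_{n\geq1}H_{W_n(\omega)}\big(\g(h(\bX,W_n)|\sA)(\omega)\big).
  \end{equation}
  This set satisfies \eqref{eq:upper} for all $W\in\Dir$, and it a.s.\
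  contains every random closed set that does so.
\end{theorem}
\begin{proof}
  Let $f(\omega,w)$ be the value of $\g$ at $\nu_{\omega,w}$. The function
  $(\omega,w)\mapsto\nu_{\omega,w}(B)$ is
  $\sA\otimes\mathcal{B}(B^*)$-measurable for each Borel $B$, and hence so
  is $f$. By \eqref{eq:disint}, $\g(h(\bX,W)|\sA)=f(\cdot,W)$ a.s.

  Let $\bar\sA$ be generated by $\sA$ and the null sets of $\sF$.
  Enumerate the pairs $(O_n,r_n)$, where $O_n$ is taken from a countable
  base of $B^*$ and $r_n$ is rational. By the selection theorem, there is
  an $\bar\sA$-measurable $W_n:\Omega\to B^*$ such that
  $W_n(\omega)\in O_n$ and $f(\omega,W_n(\omega))<r_n$ whenever some
  $w\in O_n$ satisfies $f(\omega,w)<r_n$. If $x\notin\G(\mu_\omega)$, then
  $f(\omega,w)<r<\ip{x}{w}$ for some $w\in B^*$ and rational $r$. Choose
  $n$ such that $r_n=r$, $w\in O_n$ and $\ip{x}{\cdot}>r$ on $O_n$. Then
  $\ip{x}{W_n(\omega)}>f(\omega,W_n(\omega))$. Consequently,
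  \[
    \G(\mu_\omega)=\bigcap_{n\geq1}
    H_{W_n(\omega)}\big(f(\omega,W_n(\omega))\big)
  \]
  for every $\omega$. The graph of $\omega\mapsto\G(\mu_\omega)$ thus
  belongs to $\bar\sA\otimes\mathcal{B}(\V)$, so this map is an
  $\bar\sA$-measurable random closed convex set. This map and the $W_n$
  take values in standard Borel spaces, and so have $\sA$-measurable
  modifications. This proves \eqref{eq:pointwise}.

  Since $h(\G(\mu_\omega),w)\leq f(\omega,w)$ for all $w$, we obtain
  \eqref{eq:upper}. A random closed set that satisfies \eqref{eq:upper} for
  each $W_n$ is a.s.\ contained in the right-hand side of
  \eqref{eq:pointwise}.
\end{proof}

For $\V=\R^d$, maximality shows that $\G(\bX|\sA)$ is the set defined by
\citet{fm25}.

\subsection{The two-sided bound}

\begin{theorem}
  \label{thr:bound}
  Let $\bX$ be a $p$-integrable random closed convex set in $\V$, let
  $\bY=\G(\bX|\sA)$, and let $W\in\Dir$.
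  \begin{enumerate}[(i)]
  \item If $d=\infty$, then \eqref{eq:two-sided} holds almost surely.
  \item If $d<\infty$, then \eqref{eq:two-sided} holds almost surely on the
    event that $\bY\neq\emptyset$ and $W$ is not on the relative boundary
    of $\bB_\bY$. The condition on $W$ can be omitted if $\g_d$ is
    continuous from below, or if $\g$ is finite and $\bX$ is
    $p$-integrably bounded.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By \eqref{eq:disint} and \eqref{eq:pointwise}, it suffices to prove the
  unconditional statements and to apply them to the distribution
  $\mu_\omega$ and the direction $W(\omega)$. Note that $\mu_\omega$ a.s.\
  inherits $p$-integrable boundedness from $\bX$.

  (i) The lower bound is trivial if $\g_\infty\equiv-\infty$. Otherwise,
  $\G(\bX)$ contains the set-valued gauge built from the regular gauge
  $\g_\infty$, and Proposition~\ref{prop:regular} applies to the latter.

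  (ii) This is Proposition~\ref{prop:finite}. If $\g$ is finite and $\bX$
  is $p$-integrably bounded, then $\G(\bX)$ is bounded, so its barrier cone
  is $\V^*$ and has empty boundary.
\end{proof}

To show that $\g_\infty$ cannot be increased, we need biorthogonal systems
in a prescribed position.

\begin{lemma}
  \label{lem:biorth}
  Let $d=\infty$, let $L$ be a finite-dimensional subspace of $\V$, and let
  $w\in\V^*$. There are $a_j\in\V$ and $u_j\in\V^*$, $j\geq0$, such that
  $\|u_j\|=1$, $u_j$ vanishes on $L$, $\ip{a_j}{w}=0$, and
  $\ip{a_i}{u_j}=\one_{i=j}$.
\end{lemma}
\begin{proof}
  Argue by induction. The common kernel of $w,u_0,\dots,u_{j-1}$ is
  infinite-dimensional, so it contains a vector $a_j$ outside the span of
  $L,a_0,\dots,a_{j-1}$. Choose a functional $u_j$ of norm one which
  vanishes on this span but not at $a_j$, and rescale $a_j$.
\end{proof}

\begin{theorem}
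  \label{thr:sharp}
  Let $\zeta\in\Lpb$ and $w\in\V^*\setminus\{0\}$.
  \begin{enumerate}[(i)]
  \item If $d=\infty$, there is a $p$-integrable random closed convex set
    $\bX$ with $h(\bX,w)=\zeta$ a.s.\ and $h(\G(\bX),w)=\g_\infty(\zeta)$.
    If $\zeta\in\Lp$, it can be taken to be a singleton.
  \item If $d<\infty$, $\g$ is proper and $t>\g_d(\zeta)$, there is a
    $p$-integrable random closed convex set $\bX$ such that $h(\bX,w)$ is
    distributed as $\zeta$, the set $\G(\bX)$ is nonempty, $w$ is an
    interior point of its barrier cone, and $h(\G(\bX),w)<t$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) Choose $a\in\V$ with $\ip{a}{w}=1$. Put $\eta_k=\zeta$ if
  $\zeta\in\Lp$, and $\eta_k=\zeta\wedge k$ otherwise, so that
  $\eta_k\in\Lp$ and $\eta_k\uparrow\zeta$. By Theorem~\ref{thr:bound}(i),
  only the inequality $h(\G(\bX),w)\leq\g_\infty(\zeta)$ needs proof. If
  $\g_\infty(\zeta)=\infty$, the closed convex hull of
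  $\{\eta_ka:k\geq1\}$ will do. Otherwise, take real numbers
  $t_k>\g_\infty(\zeta)$ which decrease to $\g_\infty(\zeta)$.

  Apply Lemma~\ref{lem:biorth} with $L=\R a$, and relabel the system as
  $(a_{ki},u_{ki})$, $k\geq1$, $i\geq0$. Since $\g_\infty(\eta_k)<t_k$,
  Lemma~\ref{lem:split} gives decompositions
  \[
    \eta_k=\rho_k+\sum_{i=1}^{n_k}\zeta_{ki},\qquad
    \sum_{i=1}^{n_k}\g(\zeta_{ki})<t_k,\qquad
    \big\|k\rho_ka_{k0}\big\|_p\leq2^{-k}.
  \]
  Choose $\delta_k>0$ such that
  $\|\delta_k\sum_i\zeta_{ki}a_{ki}\|_p\leq2^{-k}$. For $m\geq1$, define
  \[
    \xi_m=\eta_ma
    +\sum_{k\geq1}\Big(k\rho_ka_{k0}
    +\delta_k\sum_{i=1}^{n_k}\zeta_{ki}a_{ki}\Big)
    +\sum_{k<m}k(\eta_m-\eta_k)a_{k0}.
  \]
  The series converges a.s.\ and in $\Lp(\V)$. Let $\bX$ be the closed
  convex hull of $\{\xi_m:m\geq1\}$. If $\zeta\in\Lp$, all $\xi_m$ coincide
  and $\bX$ is a singleton. Put
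  \[
    v_k=w-k^{-1}u_{k0}-\delta_k^{-1}\sum_{i=1}^{n_k}u_{ki}.
  \]
  For $1\leq i\leq n_k$, biorthogonality gives
  \[
    \ip{\xi_m}{w}=\eta_m,\qquad
    \ip{\xi_m}{u_{ki}}=\delta_k\zeta_{ki},\qquad
    \ip{\xi_m}{u_{k0}}=k\rho_k+k(\eta_m-\eta_k)_+,
  \]
  and therefore $\ip{\xi_m}{v_k}=(\eta_m-\eta_k)-(\eta_m-\eta_k)_+\leq0$.
  Thus $h(\bX,w)=\zeta$, $h(\bX,u_{ki})=\delta_k\zeta_{ki}$ and
  $h(\bX,v_k)\leq0$. Each $x\in\G(\bX)$ then satisfies
  \[
    \ip{x}{w}=\ip{x}{v_k}+\frac{\ip{x}{u_{k0}}}{k}
    +\sum_{i=1}^{n_k}\frac{\ip{x}{u_{ki}}}{\delta_k}
    \leq\frac{\|x\|}{k}+t_k.
  \]
  Letting $k\to\infty$ gives $h(\G(\bX),w)\leq\g_\infty(\zeta)$. If
  $\g_\infty(\zeta)=-\infty$, this means that $\G(\bX)$ is empty.

  (ii) Choose coordinates on $\V$ in which $\ip{x}{w}=x_1+\cdots+x_d$. Take
  $\zeta_1,\dots,\zeta_d$ admissible in \eqref{eq:gn} with
  $\sum\g(\zeta_i)<t$. By the usual coupling for stochastic dominance,
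  after replacing $(\zeta_1,\dots,\zeta_d)$ by a copy, there is a copy
  $\zeta'$ of $\zeta$ with $\zeta'\leq\sum\zeta_i$ a.s. Let
  \[
    \bX=\{x:x_1\leq\zeta_1,\dots,x_d\leq\zeta_d,\
    x_1+\cdots+x_d\leq\zeta'\}.
  \]
  Then $h(\bX,w)=\zeta'$. The set $\bX$ contains $s(1,\dots,1)$ for all
  $s\leq\theta=\min(0,\zeta',\zeta_1,\dots,\zeta_d)$. So it is
  $p$-integrable, and $\G(\bX)\neq\emptyset$ by Lemma~\ref{lem:ray}.
  Finally, $\G(\bX)\subseteq\{x:x_i\leq\g(\zeta_i),\ i=1,\dots,d\}$. Hence
  $h(\G(\bX),w)<t$, and the barrier cone of $\G(\bX)$ contains the positive
  orthant, which has $w$ in its interior.
\end{proof}

\subsection{Nonemptiness and equality}

\begin{theorem}
  \label{thr:nonempty}
  Assume that $d=\infty$ or that $\g$ is finite. The following are
  equivalent.
  \begin{enumerate}[(a)]
  \item $\G(\bX|\sA)\neq\emptyset$ a.s.\ for all $\sA$ and all
    $p$-integrable $\bX$.
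  \item $\G(\{\xi\})\neq\emptyset$ for all $\xi\in\Lp(\V)$.
  \item In the case $d=\infty$, $p\geq1$, we have $\g\geq\E$. In the case
    $d=\infty$, $p=0$, we have $\g\geq\e_\alpha$ for some
    $\alpha\in(0,1)$. In the case $d<\infty$,
    \begin{equation}
      \label{eq:centre}
      \g(\zeta_0)+\cdots+\g(\zeta_d)\geq0\quad\text{for all }
      \zeta_0,\dots,\zeta_d\in\Lp\text{ with }\zeta_0+\cdots+\zeta_d=0.
    \end{equation}
  \end{enumerate}
\end{theorem}
\begin{proof}
  Statement (b) is a special case of (a). It implies (a) by
  \eqref{eq:pointwise}, because $\G(\bX)\supseteq\G(\{\xi\})$ for every
  $p$-integrable selection $\xi$ of $\bX$.

  Let $d=\infty$. By Lemma~\ref{lem:minimal}, (c) means that
  $\g_\infty\not\equiv-\infty$. In that case
  $h(\G(\{\xi\}),0)\geq\g_\infty(0)=0$ by Theorem~\ref{thr:bound}(i), which
  gives (b). If $\g_\infty\equiv-\infty$, then Theorem~\ref{thr:sharp}(i)
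  with $\zeta=0$ provides a singleton whose set-valued gauge is empty.

  Let $\V=\R^d$. If the $\zeta_i$ sum to zero and
  $x\in\G(\{(\zeta_1,\dots,\zeta_d)\})$, then $x_i\leq\g(\zeta_i)$ for
  $i\geq1$ and $-\sum x_i\leq\g(\zeta_0)$. Adding up gives
  \eqref{eq:centre}. Conversely, suppose that $\G(\{\xi\})=\emptyset$. The
  function $f(w)=\g(\ip{\xi}{w})$ is real-valued, so the half-spaces
  $H_w(f(w))$ whose normals are the basis vectors and their negatives have
  a compact intersection. Hence finitely many of the half-spaces
  $H_w(f(w))$ have no common point. By Helly's theorem, the same holds for
  $d+1$ of them, say with normals $w_0,\dots,w_d$. Farkas' lemma yields
  $\lambda_i\geq0$ with $\sum\lambda_iw_i=0$ and $\sum\lambda_if(w_i)<0$.
  The variables $\zeta_i=\lambda_i\ip{\xi}{w_i}$ violate \eqref{eq:centre}.
\end{proof}

\begin{remark}
  If $\g$ is finite and satisfies \eqref{eq:centre}, and $\zeta\in\Lp$,
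  then singletons suffice in Theorem~\ref{thr:sharp}(ii) as well. Indeed,
  the set constructed there has a selection $\xi$ whose components are at
  least $\theta$ and sum to $\zeta'$. This selection is $p$-integrable, and
  $\G(\{\xi\})$ is a nonempty compact subset of $\G(\bX)$.
\end{remark}

\begin{theorem}
  \label{thr:equality}
  Let $2\leq d\leq\infty$. The following are equivalent.
  \begin{enumerate}[(a)]
  \item The gauge $\g$ is regular.
  \item $h(\G(\bX|\sA),W)=\g(h(\bX,W)|\sA)$ a.s.\ for all $\sA$, all
    $p$-integrable $\bX$ and all $W\in\Dir$.
  \item The gauge $\g$ is proper, and
    $\G(\bX+\bZ|\sA)=\G(\bX|\sA)+\bZ$ a.s.\ for all $\sA$ and all
    $p$-integrable random closed convex sets $\bX$ and $\bZ$ such that
    $\bZ$ is $\sA$-measurable and $\G(\bX|\sA)$ is a.s.\ nonempty.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Assume (a). Then (b) follows from Proposition~\ref{prop:regular},
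  \eqref{eq:disint} and \eqref{eq:pointwise}. For a deterministic nonempty
  closed convex $Z$, the same proposition shows that both $\G(\bX+Z)$ and
  $\G(\bX)+Z$ have the support function $\g(h(\bX,w))+h(Z,w)$. The
  conditional distribution of $\bX+\bZ$ is the image of $\mu_\omega$ under
  $F\mapsto F+\bZ(\omega)$, so (c) follows from \eqref{eq:pointwise}.

  Next we check that each of (b) and (c) implies that $\g$ is proper and
  \begin{equation}
    \label{eq:star}
    h(\G(\bX),w)=\g(h(\bX,w))\quad\text{for all $w$, whenever }
    \G(\bX)\neq\emptyset.
  \end{equation}
  Note that $\G(H_w(\zeta))=H_w(\g(\zeta))$ for $w\neq0$ and
  $\zeta\in\Lpb$. Under (b), taking $W=0$ shows that this set is nonempty,
  so $\g$ is proper, and \eqref{eq:star} is a special case of (b). Under
  (c), take $\bZ=H_w(0)$. Then $\bX+\bZ=H_w(h(\bX,w))$, and the identity in
  (c) becomes $H_w(\g(h(\bX,w)))=H_w(h(\G(\bX),w))$, which is
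  \eqref{eq:star}.

  It remains to show that a proper gauge satisfying \eqref{eq:star} is
  regular. Choose $a,b\in\V$ and $u,v\in\V^*$ with $\ip{a}{u}=\ip{b}{v}=1$
  and $\ip{a}{v}=\ip{b}{u}=0$. For $\zeta,\eta\in\Lpb$, the set
  $\bX=H_u(\zeta)\cap H_v(\eta)$ contains $s(a+b)$ for all
  $s\leq\min(0,\zeta,\eta)$, so $\G(\bX)\neq\emptyset$ by
  Lemma~\ref{lem:ray}. The support function of $\bX$ takes the values
  $\zeta$, $\eta$ and $\zeta+\eta$ at $u$, $v$ and $u+v$. Thus
  \eqref{eq:star} and the subadditivity of $h(\G(\bX),\cdot)$ give
  $\g(\zeta+\eta)\leq\g(\zeta)+\g(\eta)$.

  For $\zeta_n\uparrow\zeta$ in $\Lpb$, let
  $\bX=\bigcap_nH_{u+v/n}(\zeta_n)$. This set contains $sa$ for all
  $s\leq\min(0,\zeta_1)$, so again $\G(\bX)\neq\emptyset$. Passing to the
  limit in the constraints gives $h(\bX,u)\leq\zeta$. For each real
  $c<\zeta$ we have $\zeta_n<c$ for only finitely many $n$, so that
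  $ca-sb\in\bX$ for large $s$. Hence $h(\bX,u)=\zeta$. By \eqref{eq:star}
  and the lower semicontinuity of support functions,
  \[
    \g(\zeta)=h(\G(\bX),u)\leq\liminf_{n\to\infty}h(\G(\bX),u+v/n)
    \leq\lim_{n\to\infty}\g(\zeta_n).\qedhere
  \]
\end{proof}

The identity in (c) is stated for all gauges as (G5) in
\citet[Theorem~4.5]{fm25}. It can fail even for compact sets.

\begin{example}
  Let $\g=\q^-_{3/4}$. Let $\xi$ take the values $(1,0)$ and $(0,1)$ with
  probability $1/4$ each, and the value $(0,0)$ otherwise. Then
  $\g(\ip{\xi}{w})$ is the second largest of $0,0,w_1,w_2$. It is
  nonnegative and vanishes on the coordinate axes, so $\G(\{\xi\})=\{0\}$.
  Let $Z$ be the segment from $(-1,1)$ to $(1,-1)$. The point
  $x=(1/2,1/2)$ belongs to $\xi+Z$ with probability $1/2$, and hence to
  $\G(\xi+Z)$. However, $x\notin\G(\{\xi\})+Z=Z$.
\end{example}

\section{Special cases of gauges}
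\label{sec:special}

In this section $\V=\R^d$, and $A_0,\dots,A_d$ is a partition of $\Omega$
into equally likely events.

\subsection{Quantiles}

Let $p=0$ and $\g=\q^-_{1-\beta}$ with $\beta\in(0,1)$. For $n\beta<1$ we
have $\g_n=\q^-_{1-n\beta}$, as in \citet[Corollary~2]{elw18}. Indeed,
$\sum\zeta_i$ exceeds $\sum\g(\zeta_i)$ with probability at most $n\beta$,
which gives one inequality. For the other, assume that
$t=\q^-_{1-n\beta}(\zeta)$ is finite. Take $n$ disjoint events of
probability $\beta$, and let $\zeta_i$ equal $\infty$ on the $i$th of them
and $t/n$ elsewhere.

It follows that \eqref{eq:centre} holds if $(d+1)\beta<1$. Otherwise it
fails for $\zeta_i=\one_{A_i}-1/(d+1)$. Thus, for $(d+1)\beta<1$ and every
nonempty random closed convex set $\bX$, bounded or not, the conditional
set-valued quantile is a.s.\ nonempty and
\[
  \q^-_{1-d\beta}\big(h(\bX,W)|\sA\big)\leq h\big(\G(\bX|\sA),W\big)
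  \leq\q^-_{1-\beta}\big(h(\bX,W)|\sA\big)\quad\text{a.s.}
\]
for all $W\in\Dir$. By Theorem~\ref{thr:sharp}(ii), the factor $d$ cannot
be reduced. For singletons and trivial $\sA$, the nonemptiness statement
is the theorem of \citet{rad46}.

If $1/(d+1)\leq\beta<1/d$, then $\g_d$ is proper while $\G(\bX)$ can be
empty. So the condition $\bY\neq\emptyset$ in Theorem~\ref{thr:bound}(ii)
is needed.

\subsection{Mixtures of the essential bounds}

Let $p=\infty$ and $\g=(1-\beta)\esssup+\beta\essinf$ with
$\beta\in(0,1)$. If $n\beta\leq1$, then
\[
  \g_n=(1-n\beta)\esssup+n\beta\essinf\quad\text{on }\Lp[\infty].
\]
To see this, note that the variables admissible in \eqref{eq:gn} are
bounded. Let $m_i\leq M_i$ be their essential bounds, let $m\leq M$ be
those of $\zeta$, and put $S=\sum M_i$. Then $M\leq S$ and
$m\leq S-(M_i-m_i)$ for each $i$. Hence
\[
  \sum\g(\zeta_i)=S-\beta\sum(M_i-m_i)\geq S-n\beta(S-m)
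  \geq(1-n\beta)M+n\beta m.
\]
Equality holds for $\zeta_i=M/n-(M-\zeta')\one_{J=i}$, where $\zeta'$ is a
copy of $\zeta$ and $J$ is an independent uniform index in $\{1,\dots,n\}$.

So \eqref{eq:centre} holds if $(d+1)\beta\leq1$, and otherwise it fails for
$\zeta_i=1/(d+1)-\one_{A_i}$. For $\beta=1/(d+1)$ and $\xi$ uniform on a
convex body $K$, the relation $x\in\G(\{\xi\})$ means that
$x-K\subseteq d(K-x)$. Theorem~\ref{thr:nonempty} thus also contains the
classical Minkowski--Radon bound on the asymmetry of a convex body.

\subsection{Gauges with infinite values}

Let $p=1$ and $d=2$. Put $\g(\zeta)=\E\zeta$ if $\zeta$ is bounded above,
and $\g(\zeta)=\infty$ otherwise. This gauge is proper and subadditive, so
that $\g_d=\g$. It is not continuous from below, so \eqref{eq:star} fails
by the proof of Theorem~\ref{thr:equality}. Thus the directions on the
relative boundary of the barrier cone must in general be excluded in
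Theorem~\ref{thr:bound}(ii).

Now change this gauge on the variables that are bounded above but not
below, replacing $\E\zeta$ there by $2\int_0^{1/2}\q^-_t(\zeta)\,dt$. The
result is a proper gauge. It satisfies \eqref{eq:centre}, since variables
that sum to zero and are all bounded above are bounded. Let
$\xi=(\sigma,-\eta)$, where $\sigma$ is a fair random sign and $\eta$ is
exponentially distributed. For $t>0$ we have $\g(\pm\sigma-t\eta)\leq-1$.
A point $x\in\G(\{\xi\})$ would satisfy $\pm x_1+tx_2\leq-1$, and hence
$tx_2\leq-1$, for all $t>0$. This is impossible. So for $d<\infty$ the
finiteness assumption in Theorem~\ref{thr:nonempty} cannot be omitted, and
we give no criterion without it.

\section{Generic random singletons and depth-trimmed regions}
\label{sec:generic}

The random vectors in Theorem~\ref{thr:sharp}(i) were tailored to one
direction. Under a semicontinuity assumption, most random vectors in the
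sense of Baire category attain the lower bound in every direction.

\begin{theorem}
  \label{thr:generic}
  Let $d=\infty$ and $p\in\{0\}\cup[1,\infty)$, and let $\g$ be upper
  semicontinuous on $\Lp$. Then, for all $\xi$ from a dense $G_\delta$
  subset of $\Lp(\V)$,
  \[
    h\big(\G(\{\xi\}),w\big)=\g_\infty(\ip{\xi}{w})
    \quad\text{for all }w\in\V^*.
  \]
\end{theorem}
\begin{proof}
  Upper semicontinuity at zero and homogeneity give $\g<\infty$ on $\Lp$.
  If $\g_\infty$ is regular, it is therefore finite, and it is continuous
  on $\Lp$ because $\g_\infty(\zeta)\leq\g_\infty(\eta)+\g(\zeta-\eta)$.
  Otherwise $\g_\infty\equiv-\infty$. In both cases the functions
  $\phi_k=\max(\g_\infty,-k)+1/k$ are real-valued and continuous on $\Lp$,
  and they decrease to $\g_\infty$.

  For $w\in B^*$ and $k\geq1$, let $O_{w,k}$ be the set of all
  $\xi\in\Lp(\V)$ for which there are $n$ and $w_0,\dots,w_n\in\V^*$ with
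  \[
    \Big\|w-\sum_{i=0}^nw_i\Big\|\leq\frac1k,\qquad
    \sum_{i=0}^n\g(\ip{\xi}{w_i})<\phi_k(\ip{\xi}{w}).
  \]
  This set is open by upper semicontinuity. To show that it is dense, take
  $\xi\in\Lp(\V)$ with values in a finite-dimensional subspace $L$; such
  vectors are dense, since $p<\infty$. Let $(a_j,u_j)$ be given by
  Lemma~\ref{lem:biorth} for $L$ and $w$. By Lemma~\ref{lem:split}, the
  variable $\zeta=\ip{\xi}{w}$ can be written as
  $\rho+\zeta_1+\cdots+\zeta_n$ with $\sum\g(\zeta_i)<\phi_k(\zeta)$ and
  $\|\rho\|_p$ as small as we wish. Choosing first $\rho$ and then
  $\delta>0$ small, we make
  \[
    \xi'=\xi+k\rho a_0+\delta\sum_{i=1}^n\zeta_ia_i
  \]
  arbitrarily close to $\xi$. Put $w_i=u_i/\delta$ for $1\leq i\leq n$ and
  $w_0=w-u_0/k-\sum_{i=1}^nw_i$. Then $\ip{\xi'}{w}=\zeta$,
  $\ip{\xi'}{w_i}=\zeta_i$ for $i\geq1$, and $\ip{\xi'}{w_0}=0$. Hence
  $\xi'\in O_{w,k}$.

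  Let $D$ be a countable weak$^*$ dense subset of $B^*$. By Baire's
  theorem, the intersection of the sets $O_{w,k}$ over $w\in D$ and
  $k\geq1$ is a dense $G_\delta$. Let $\xi$ belong to it, and let
  $x\in\G(\{\xi\})$. Then $\ip{x}{w}\leq\|x\|/k+\phi_k(\ip{\xi}{w})$ for
  all $k$, so that $\ip{x}{w}\leq\g_\infty(\ip{\xi}{w})$ for all $w\in D$.
  If $\g_\infty\equiv-\infty$, no such $x$ exists, and the claim holds.
  Otherwise, both sides are weak$^*$ continuous on $B^*$, because
  $w\mapsto\ip{\xi}{w}$ is continuous from $B^*$ to $\Lp$ by dominated
  convergence. The inequality thus extends to $B^*$, and to $\V^*$ by
  homogeneity. The reverse inequality is Theorem~\ref{thr:bound}(i).
\end{proof}

\begin{example}[Half-space depth]
  Let $d=\infty$, $p<\infty$ and $\g=\q^+_\alpha$ with $\alpha\in(0,1)$.
  This gauge is upper semicontinuous, and $\G(\{\xi\})$ consists of the
  points $x$ whose half-space depth
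  $\inf_w\P\{\ip{\xi}{w}\geq\ip{x}{w}\}$ is at least $1-\alpha$. Partition
  $\Omega$ into finitely many events $A_i$ of probability less than
  $1-\alpha$. A regular gauge $\e\leq\g$ would satisfy
  $1=\e(1)\leq\sum\g(\one_{A_i})=0$, so $\g_\infty\equiv-\infty$. Letting
  $\alpha\uparrow1$ along a sequence, we find that the half-space depth of
  a generic $\xi\in\Lp(\V)$ vanishes at every point of $\V$. For
  particular classes of infinite-dimensional distributions, the degeneracy
  of this depth was shown by \citet{dgc11}, \citet{kz13} and \citet{cc14}.
\end{example}

\begin{example}[Collapse to the mean]
  Let $d=\infty$, $p=1$ and $\g=\max(\E,\q^+_\alpha)$. This gauge is upper
  semicontinuous, and $\g_\infty\geq\E$. For bounded $\zeta\geq0$, the
  partition from the previous example gives
  $\g_\infty(\zeta)\leq\sum\g(\zeta\one_{A_i})=\E\zeta$. By translation and
  continuity, $\g_\infty=\E$ on $\Lp[1]$. So $\G(\{\xi\})$ always contains
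  $\E\xi$, and for a generic $\xi\in\Lp[1](\V)$ it contains no other point.
\end{example}

\end{document}
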